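# SHORT FORECAST HORIZONS IN POLYNOMIAL TIME FOR NONHOMOGENEOUS MARKOV DECISION PROCESSES WITH BOUNDED RELATIVE VALUES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a stopping rule for forecast horizons in $n$ state nonhomogeneous Markov decision processes that solves only linear programs and runs in polynomial time. It assumes a known bound $M$ on the span of the relative values, and needs neither discounting nor an ergodicity condition. Let $0<\delta<M$. Suppose that, at every stage, $H$ periods of data allow the mixed integer rule of Bean, Hopp and Duenyas to confirm any possible decision that leads its alternatives by $\delta/(18\sqrt n)$. We prove that $\lceil 9\sqrt n\ln(M/\delta)\rceil H$ periods allow the new rule to confirm any decision that leads by $\delta$. For undiscounted problems, this order is best possible among deterministic rules that see the data only through polynomially many dynamic programming steps. Under the Exponential Time Hypothesis, no deterministic polynomial time rule can reduce the factor $\sqrt n$ to $n^{1/3-\theta}$ for any $\theta>0$.

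## 1. Introduction

A planner who models replacement, inventory or capacity decisions by a nonhomogeneous Markov decision process must forecast its data, and distant forecasts are expensive and unreliable. It is therefore valuable to know when enough has been forecast. A *forecast horizon* is a time beyond which the data cannot affect the first decision, and a *stopping rule* is a test that recognizes one.

Two kinds of stopping rule are available for the general problem. The tail value rules of Bès and Lasserre (1986), Bès and Sethi (1988) and Bean, Smith and Lasserre (1990) bound the influence of the future by a geometric sequence. They are fast, but their horizons can be arbitrarily longer than necessary. The rule of Hopp (1989) asks whether one action is optimal for every admissible salvage vector. Bean, Hopp and Duenyas (1992) evaluate it exactly by a mixed integer program, and in one example reduce the horizon from 25 periods to 2. Neustroev, de Weerdt and Verzijlbergh (2019) carry this kind of search over to unbounded rewards. No polynomial bound on the work is known for these methods. Cheevaprawatdomrong et al. (2007) find forecast horizons by exploiting monotone structure when it is present.

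Bean, Hopp and Duenyas were looking for a rule that is both tractable and economical with data. The obstacle is that the usual contraction estimates, which go back to work such as Morton and Wecker (1977), must hold for policies that no planner would use. This remains true in recent work. Stettner (2025) uses products of one stage coefficients. Zhang, Nakahira and Qu (2025) require every policy to overlap the optimal one. For homogeneous problems, Lee (2026) characterizes contraction under arbitrary switching among policies. One poor policy can make such conditions fail even though the optimal values forget the salvage vector in a few stages.

We show that linear programs detect this forgetting whenever it occurs, whatever its cause. Let $H(\delta)$ be the lookahead that the mixed integer rule needs in order to confirm, at every stage, any possible decision with margin $\delta$. Our rule confirms such decisions with lookahead

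$$\lceil 9\sqrt n\,\ln(M/\delta)\rceil\; H\!\left(\frac{\delta}{18\sqrt n}\right),$$

without knowing the function $H$. We know of no earlier polynomial time rule for the general problem with a guarantee of this type. The comparison is with the hardest decision of a given margin, and a particular decision may have a shorter forecast horizon. We also prove two lower bounds, which show in what sense a power of $n$ is the price of polynomial time.

The process has states $S=\{1,\dots,n\}$ with $n\ge2$, finite action sets $A_k(i)$, rewards $r_k(i,a)$, transition probabilities $p_k^{ij}(a)$ and discount factor $0<\alpha\le1$. Statements about running time assume rational data. Write

$$(T_kx)(i)=\max_{a\in A_k(i)}\Big\{r_k(i,a)+\alpha\sum_jp_k^{ij}(a)x_j\Big\},\qquad \|x\|=\max_ix_i-\min_ix_i,$$

and $\Lambda=\{x\in\mathbb R^n:\|x\|\le M\}$. Our standing assumption is that

$$T_k\Lambda\subseteq\Lambda\qquad\text{for all }k\ge1. \tag{1}$$

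Let $\bar r$ be the largest difference between two rewards of one stage. Let the ergodic coefficient $a_0\le 1$ be the largest total variation distance between two transition laws of one stage. If $\alpha a_0<1$, then (1) holds with Hopp's bound $M=\bar r/(1-\alpha a_0)$. If instead the value vectors are known to have span at most $M$ for some other reason, let each state use the actions of any other state at a penalty $M$. This enforces (1) and leaves those value vectors unchanged.

Section 2 reviews the exact rule and defines $H$. Section 3 develops a linear programming test for a window of stages. Section 4 builds the stopping rule from it, and Section 5 bounds its horizon. Sections 6 and 7 give the lower bounds, and Section 8 concludes.

## 2. The Exact Stopping Rule

The *window* $[k,m)$ consists of stages $k,\dots,m-1$, and its operator is $T_{k,m}=T_k\circ\cdots\circ T_{m-1}$. We use three standard facts (see Puterman (1994)). Each $T_k$ is monotone. Adding a constant $c$ to every coordinate of $x$ adds $\alpha c$ to every coordinate of $T_kx$. Finally,

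$$\|T_kx-T_ky\|\le\alpha a_0\|x-y\|. \tag{2}$$

Fix an initial state $\bar\imath$ with at least two actions. With salvage vector $L$ at stage $N+1$, the value of the initial action $a$ is

$$V_N(a,L)=r_0(\bar\imath,a)+\alpha\sum_jp_0^{\bar\imath j}(a)\,(T_{1,N+1}L)(j).$$

The *candidate* $\bar a$ maximizes $V_N(\cdot,0)$. Its *margin* is

$$\delta_N=\min_{a\ne\bar a}\,[V_N(\bar a,0)-V_N(a,0)].$$

**Definition 1 (Exact Rule (Hopp))** *The horizon $N$ is a forecast horizon if a single action maximizes $V_N(\cdot,L)$ for all $L\in\Lambda$. The exact rule stops at $N$ precisely in this case. A stopping rule is valid if it stops only at forecast horizons.*

By (1), such an action is optimal in every longer problem with zero salvage. It is therefore optimal over the infinite horizon in the sense of Hopp, Bean and Smith (1987). Bean, Hopp and Duenyas normalize $L$ by $L\ge0$ and $L_n=0$. We retain all of $\Lambda$, since we do not assume that the worst state is known. Their mixed integer formulation applies equally to this set.

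The influence of the salvage vector across a window is

$$e(k,m)=\max_{L\in\Lambda}\|T_{k,m}L-T_{k,m}0\|.$$

**Lemma 1** *(a) For every $L\in\Lambda$ and $a\neq\bar a$, we have $V_N(a,L)-V_N(\bar a,L)\le\alpha e(1,N+1)-\delta_N$.*

*(b) If $\alpha e(1,N+1)>\delta>0$, there are stage 0 data with $\delta_N=\delta$ for which $N$ is not a forecast horizon.*

**Proof:** Let $w=T_{1,N+1}L-T_{1,N+1}0$. Two averages of the coordinates of $w$ differ by at most $\|w\|$, which gives (a). For (b), choose $L,i,j$ with $\alpha(w_i-w_j)>\delta$. Give $\bar\imath$ two actions, one leading to $i$ and one to $j$, with rewards that put the latter ahead by $\delta$ at zero salvage. The former is strictly better at $L$. ∎

Define

$$H(\delta)=\min\{H\ge1:\ \alpha e(k,k+H)\le\delta\text{ for all }k\ge1\},$$

with $H(\delta)=\infty$ if there is no such $H$. Apply Lemma 1 with each stage in turn as the initial stage. It shows that $H(\delta)$ is the least lookahead with which the exact rule confirms every possible decision of margin at least $\delta$, at every stage. No valid rule can give this guarantee with less data.

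## 3. Testing a Window

Computing $e(k,m)$ means maximizing a difference of two convex functions of $L$. Integer variables are needed only for the function with the positive sign. We will replace that function by $n+1$ linear functions, supplied by the next lemma.

Approximations within a factor near $\sqrt n$ are known for submodular and subadditive set functions (Goemans et al. (2009), Cohavi and Dobzinski (2014)). The latter paper also treats large single coordinates separately. The averaging procedure below is in the style of Wynn (1970). Li et al. (2023) use a similar one for exploration in Markov decision processes.

**Lemma 2** *Let $Q\subset\mathbb R^n_+$ be a nonempty polytope. By maximizing at most $n^2$ linear functions over $Q$, we can find a set $\mathcal N\subseteq Q$ of at most $n+1$ points such that*

$$\max_{\mu\in Q}\mu\cdot z\le2\sqrt n\,\max_{\nu\in\mathcal N}\nu\cdot z\qquad\text{for all }z\ge0.$$

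**Proof:** For each $s$, let $\mu^s$ maximize coordinate $s$ over $Q$, and let $b_s$ be the maximum. Coordinates with $b_s=0$ vanish on $Q$ and are omitted from the sums over coordinates below.

Start with $w=\mu^1+\dots+\mu^n$ and $\ell=n$. Maximize $\sum_s\mu_s/w_s$ over $Q$. If the maximum exceeds $4n/\ell$, add the maximizer to $w$, increase $\ell$ by one, and repeat.

Throughout, $b_s\le w_s\le\ell b_s$, so $\Psi=\sum_s\ln(w_s/b_s)$ lies in $[0,n\ln\ell]$. Since $\ln(1+x)\ge x/2$ on $[0,1]$, a step taken at $\ell$ raises $\Psi$ by more than $2n/\ell$. Any value $\ell>n$ that is reached therefore satisfies $2n\ln(\ell/n)<n\ln\ell$, so $\ell<n^2$. The number of maximizations is the final $\ell$ plus one, which is at most $n^2$.

At termination, $c=w/\ell$ lies in $Q$ and $\sum_s\mu_s/c_s\le4n$ for all $\mu\in Q$. By the Cauchy–Schwarz inequality,

$$(\mu\cdot z)^2\le\Big(\sum_s\frac{\mu_s}{c_s}\Big)\Big(\sum_s\mu_sc_sz_s^2\Big)\le4n\,\big(\max_sb_sz_s\big)\,(c\cdot z).$$

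Since $b_sz_s\le\mu^s\cdot z$, we may take $\mathcal N=\{\mu^1,\dots,\mu^n,c\}$. ∎

Now fix a window $[k,m)$, a reference vector $v\in\Lambda$ and a radius $R\ge0$. Let

$$(\Pi x)(i)=\max\{x_i,\ \max_jx_j-M\}.$$

The map $\Pi$ is monotone, commutes with adding constants, takes values in $\Lambda$ and fixes each point of $\Lambda$. It is the operator of an extra undiscounted stage in which one may stay for free or move anywhere at cost $M$. Put

$$F(z)=T_{k,m}\Pi(v+z)-T_{k,m}v.$$

Then $F(0)=0$, and for $z\in[0,R]^n$,

$$v\le\Pi(v+z)\le v+R\mathbf 1,\qquad 0\le F_i(z)\le R\quad(i\in S). \tag{3}$$

Consider the window followed by the extra stage, with a free choice of starting state. Its discounted state–action frequencies form the polytope $X$ of nonnegative $(x,y)$ satisfying

$$\begin{aligned}
\sum_{i,a}x_k(i,a)&=1,\\
\sum_ax_{\ell+1}(j,a)&=\alpha\sum_{i,a}p_\ell^{ij}(a)x_\ell(i,a),&&j\in S;\ k\le\ell<m-1,\\
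\sum_sy_{js}&=\alpha\sum_{i,a}p_{m-1}^{ij}(a)x_{m-1}(i,a),&&j\in S.
\end{aligned}$$

A point of $X$ has terminal weights $\mu_s=\sum_jy_{js}$, whose sum is at most one. Its loss under salvage vector $v$ is

$$g=\sum_{i,a}x_k(i,a)(T_{k,m}v)(i)-\sum_{\ell,i,a}r_\ell(i,a)x_\ell(i,a)+M\sum_{j\ne s}y_{js}-\mu\cdot v.$$

The frequency formulation of a finite horizon dynamic program gives

$$\max_iF_i(z)=\max_X\,(\mu\cdot z-g). \tag{4}$$

Taking $z=0$ shows that the minimum of $g$ over $X$ is zero.

Set

$$\kappa=\lceil2\sqrt n\rceil,\qquad\eta=\frac1{3\kappa+1},\qquad t=\eta R.$$

Note that $1/\eta\le6\sqrt n+4\le9\sqrt n$. Let $Q$ be the set of terminal weights of the points of $X$ with $g\le t$. Maximizing a linear function over $Q$ is a linear program. Obtain $\mathcal N$ from Lemma 2.

**Definition 2 (Window Test)** *The window $[k,m)$ passes at $(v,R)$ if*

$$F_j(z)\ge\nu\cdot z-2t\qquad\text{for all }j\in S,\ \nu\in\mathcal N,\ z\in[0,R]^n. \tag{5}$$

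For given $j$ and $\nu$, the minimum of $F_j(z)-\nu\cdot z$ over the box is the value of the following linear program in $(u,z)$.

$$\begin{aligned}
\min\quad&u_k(j)-(T_{k,m}v)(j)-\nu\cdot z&&\text{(LP)}\\
\text{subject to}\quad&u_\ell(i)\ge r_\ell(i,a)+\alpha\sum_sp_\ell^{is}(a)u_{\ell+1}(s),&&k\le\ell<m;\ i\in S;\ a\in A_\ell(i),\\
&u_m(i)\ge v_i+z_i,\qquad u_m(i)\ge v_s+z_s-M,&&i,s\in S,\\
&0\le z_s\le R,&&s\in S.
\end{aligned}$$

Indeed, for fixed $z$, monotonicity shows that the least feasible $u_k$ is $T_{k,m}\Pi(v+z)$. The whole test thus consists of $O(n^2)$ linear programs.

**Lemma 3** *Let $\rho=\max\{\|T_{k,m}x-T_{k,m}v\|:\ x\in\Lambda,\ \|x-v\|\le R\}$.*

*(a) If the window passes at $(v,R)$, then $\rho\le(1-\eta)R$.*

*(b) If $\rho\le\eta R$, then the window passes at $(v,R)$.*

**Proof:** (a) Let $x\in\Lambda$ with $\|x-v\|\le R$. After adding a constant to $x$, we have $x=v+z$ with $z\in[0,R]^n$. Since $\Pi x=x$, we must show that $\|F(z)\|\le R-t$. This follows from (3) if $\max_iF_i(z)\le R-t$.

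Otherwise, by (4), some point of $X$ has $\mu\cdot z-g>R-t$. Because $\mu\cdot z\le R$, it has $g<t$, so $\mu\in Q$. Because $g\ge0$, it has $\mu\cdot z>R-t=3\kappa t$. Lemma 2 gives $\nu\in\mathcal N$ with $\nu\cdot z>3t$. By (5), $F_j(z)>t$ for every $j$. Together with (3), this gives $\|F(z)\|\le R-t$.

(b) Let $z\in[0,R]^n$. By (3), the vector $\Pi(v+z)$ is admissible in the definition of $\rho$, so $\|F(z)\|\le t$. Each $\nu\in\mathcal N$ comes from a point of $X$ with $g\le t$. Hence (4) gives

$$F_j(z)\ge\max_iF_i(z)-t\ge\nu\cdot z-2t.\qquad ∎$$

A window that contracts strongly can therefore always be proved to contract slightly. The stopping rule accumulates these slight contractions.

## 4. LP Stopping Rule

The following procedure is applied for $N=1,2,\dots$ until it stops. If $a_0$ is unknown it may be replaced by 1, which does not affect Theorem 2 or its corollaries.

**Step 1: (Dynamic Program)** Set $v_{N+1}=0$ and compute $v_k=T_kv_{k+1}$ for $k=N,\dots,1$. Find $\bar a$ and $\delta_N$. Set $R_{N+1}=M$.

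**Step 2: (LP Phase)** For $k=N,\dots,1$, test each window $[k,m)$ with $k<m\le N+1$ at $(v_m,R_m)$. Let $R_k$ be the least of $\alpha a_0R_{k+1}$ and the numbers $(1-\eta)R_m$ for the windows that pass.

**Step 3: (Termination Test)** If $\alpha R_1\le\delta_N$, stop and select $\bar a$.

**Theorem 1** *Under (1), for $1\le k\le N+1$,*

$$e(k,N+1)\le R_k\le M(\alpha a_0)^{N+1-k}.$$

*The LP rule is valid. Whether or not it stops, the loss from selecting $\bar a$ is at most $\max\{0,\alpha R_1-\delta_N\}$ for every $L\in\Lambda$. At horizon $N$ it solves $O(n^2N^2)$ linear programs and takes time polynomial in the size of the data through stage $N$.*

**Proof:** The upper bound on $R_k$ is immediate. We prove the lower bound by backward induction, the case $k=N+1$ being the definition of $\Lambda$.

Let $L\in\Lambda$ and $m>k$. By (1), both $v_m$ and $x=T_{m,N+1}L$ lie in $\Lambda$. By induction, $\|x-v_m\|\le R_m$. If $[k,m)$ passes, Lemma 3(a) gives $\|T_{k,N+1}L-v_k\|\le(1-\eta)R_m$. The bound $\alpha a_0R_{k+1}$ follows from (2). This completes the induction. Validity and the loss bound now follow from Lemma 1(a).

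There are $O(N^2)$ tests. Each $R_m$ is $M$ times at most $N$ factors equal to $\alpha a_0$ or $1-\eta$, so it has polynomial size. In Lemma 2, take basic solutions of the system defining $X\cap\{g\le t\}$. These have polynomial size whatever the objective, and $w$ is a sum of fewer than $n^2$ of their terminal weights. Hence every linear program has polynomial size. ∎

In particular, the rule never stops later than the tail value test $\delta_N\ge2\alpha M(\alpha a_0)^N$ used in the numerical comparisons of Bean, Hopp and Duenyas.

## 5. Performance of the Stopping Rule

**Theorem 2** *Assume (1). Let $0<\delta<M$ and $J=\lceil\eta^{-1}\ln(M/\delta)\rceil$. Suppose that stages $1,\dots,N$ contain $J$ disjoint windows $[k,m)$, each satisfying one of the following conditions:*

*(i) $\alpha e(k,m)\le\eta\delta/2$;*

*(ii) $\|T_{k,m}x-T_{k,m}y\|\le\eta\|x-y\|$ for all $x,y\in\Lambda$.*

*Then $\alpha R_1\le\delta$. In particular, the termination test is met at every $N$ for which $\delta_N\ge\delta$ and*

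$$N\ge\lceil9\sqrt n\,\ln(M/\delta)\rceil\;H\!\left(\frac{\delta}{18\sqrt n}\right). \tag{6}$$

**Proof:** Suppose that $\alpha R_1>\delta$. The radii are nondecreasing in their index, so $R_m>\delta/\alpha$ for all $m$. Take one of the $J$ windows, and define $\rho$ as in Lemma 3 at $(v_m,R_m)$. Under (i), $\rho\le2e(k,m)\le\eta R_m$. Under (ii), $\rho\le\eta R_m$ directly.

By Lemma 3(b) the window passes, so $R_k\le(1-\eta)R_m$. Since the windows are disjoint, $R_1\le(1-\eta)^JM\le\delta$, a contradiction. For (6), use consecutive windows of length $H(\delta/(18\sqrt n))$ and recall that $1/\eta\le9\sqrt n$. ∎

The rule is not told where the good windows are, and the stages between them may be arbitrary subject to (1). Condition (ii) has the following consequence.

**Corollary 1** *Assume (1), and suppose that every window of $\tau$ stages reduces span distances on $\Lambda$ by at least half. Then $\alpha R_1\le\delta$ whenever*

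$$N\ge\tau\,\lceil\log_2(9\sqrt n)\rceil\,\lceil9\sqrt n\,\ln(M/\delta)\rceil.$$

**Proof:** By (1), a window of $\tau\lceil\log_2(9\sqrt n)\rceil$ stages satisfies (ii). ∎

Weak ergodicity of an uncontrolled chain can be characterized by ergodic coefficients of blocks of stages (see Hajnal (1958)). The window test gives an analogous characterization for the dynamic programming operators.

**Corollary 2** *Under (1), the following are equivalent.*

*(a) For every $k\ge 1$, $e(k,m)\to0$ as $m\to\infty$.*

*(b) For every $k\ge 1$, $R_k\to0$ as $N\to\infty$.*

*When they hold, $T_{1,N+1}0$ converges modulo constants to a vector $\bar v_1$. If a unique action maximizes $r_0(\bar\imath,a)+\alpha\sum_jp_0^{\bar\imath j}(a)\bar v_1(j)$, the LP rule stops at a finite $N$ and selects it.*

**Proof:** Theorem 1 shows that (b) implies (a). Under (a), for any $k$ and $\delta$ we can choose $J$ consecutive windows, starting at $k$, that satisfy (i). The proof of Theorem 2 then gives $\alpha R_k\le\delta$ for all large $N$.

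For $N'>N$, assumption (1) and Theorem 1 give $\|T_{1,N'+1}0-T_{1,N+1}0\|\le R_1$, where $R_1$ is computed at horizon $N$. So the limit exists and lies within span distance $R_1$ of $T_{1,N+1}0$. If the limiting action leads by $\delta>0$, it leads by at least $\delta-\alpha R_1$ at horizon $N$. The termination test is therefore met once $\alpha R_1\le\delta/2$. Any action selected by the rule is optimal for all longer horizons, so it is the limiting action. ∎

This is Hopp's termination theorem with the hypothesis $\alpha a_0<1$ weakened to (1) and (a), and with a polynomial time test.

As an illustration, take two states and $2/3\le\alpha\le1$. From stage 1 on, state 1 earns one unit per period, state 2 earns nothing, and the decision maker may change state at a cost of one unit. The operator sends the difference $\Delta=x_1-x_2$ to

$$1+\max\{-1,\min\{1,\alpha \Delta\}\},$$

so (1) holds with $M=2$. From any starting point, successive differences are at least $0$, $1$ and $1+\alpha$, and the fourth equals $2$. Thus $H(\delta)\le4$ for all $\delta$, and the bound (6) does not depend on $\alpha$. However, the policy that never changes state has ergodic coefficient one over any number of stages. For a fixed margin below 1, the tail value horizon grows without bound as $\alpha\to1$, and at $\alpha=1$ that rule never stops.

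## 6. A Lower Bound for Evaluation Rules

An *evaluation* of stage $k$ at a vector $x$ returns $T_kx$ and, for each state, one maximizing action with its reward and transition law. An *evaluation rule* is a deterministic stopping rule that knows $n$, $\alpha$, $M$, the stage 0 data and a bound on the size of the numbers, and learns about later stages only through evaluations. This covers any method that solves dynamic programs for adaptively chosen salvage vectors.

The LP rule, with $a_0$ replaced by 1, can be run in this way. A backward pass through the window gives $F_j(z)$ and a supporting affine function, so it separates over the epigraph of $F_j$. By (4), backward passes also optimize over the polyhedron of pairs $(\mu,g')$ with $g'\ge g$ for some point of $X$ having terminal weights $\mu$. The section of this polyhedron at $g'=t$ is $Q$. Separation and optimization are polynomially equivalent for rational polyhedra of known facet complexity (Grötschel, Lovász and Schrijver (1988)). Hence the number of evaluations is polynomial in $n$, $N$ and the size of the numbers.

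The next proof uses graphs of polynomials as a large family of nearly disjoint sets, as in Nisan and Wigderson (1994).

**Theorem 3** *Let $q$ be prime and $n=q^2$. Let $d$ and $h$ be positive integers with $d\le q/2$, and let $0<\delta<M$. There is an undiscounted process satisfying (1), with $H(0)\le h$ and $\delta_N=\delta$ for all $N$, on which a valid evaluation rule making fewer than $n^{(d+1)/2}$ evaluations can stop only if*

$$N\ge h\left(\frac{\sqrt n}{2d}\ln\frac M\delta-1\right).$$

**Proof:** The states are the points of $\mathbb F_q^2$. At stage 0, action $\bar a$ earns $\delta$ and moves to a uniformly random state. For each state there is another initial action that moves to it and earns nothing. All later rewards are zero, so (1) holds and $\delta_N=\delta$.

Call a stage *active* if its index is a positive multiple of $h$. At other stages $k\geq1$ the process stays where it is. At an active stage, each state has one action for each of the $q^{d+1}$ polynomials $f$ of degree at most $d$. That action moves to a uniformly random point of the graph of $f$. An active stage maps every vector to a constant vector, so $H(0)\le h$.

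Answer each evaluation of an active stage with the first maximizing polynomial in a fixed order, the same for all states. Suppose that the rule stops at $N$. Some polynomial $f$ has never been returned. Let $G$ be its graph, and form a second process by deleting action $f$ from all states outside $G$ at all active stages. Every answer remains correct, so the rule stops at $N$ on this process too.

In the second process, take $L=M$ on $G$ and $L=0$ elsewhere. States in $G$ can remain in $G$. Every other polynomial has at most $d$ points of its graph in $G$. By induction, after $\ell=\lfloor N/h\rfloor$ active stages the value is $M$ on $G$ and at most $M-M(1-d/q)^\ell$ elsewhere. Thus an initial action leading to $G$ has value $M$, whereas

$$V_N(\bar a,L)\le\delta+M-M(1-1/q)(1-d/q)^\ell.$$

Since $\bar a$ is the unique optimum at zero salvage, validity requires

$$\delta\ge M(1-d/q)^{\ell+1}\ge M\exp(-2d(\ell+1)/q).$$

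Rearranging gives the result. ∎

If the number of evaluations is at most $n^c$, take $d=\lceil2c\rceil$. For $\delta\le M/2$ and large $n$, the lower bound is then a constant multiple of $h\sqrt n\ln(M/\delta)$, which matches (6).

## 7. A Lower Bound for Polynomial Time Rules

A rule that reads the data would notice the deleted action in Theorem 3. We now hide the persistent set computationally.

We use two published results. First, the Exponential Time Hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $\sigma_0$ clauses cannot be decided in deterministic time $2^{o(\sigma_0)}$ (Impagliazzo, Paturi and Zane (2001)). Second, there are a constant $\gamma_0>0$ and a polynomial time reduction to 3-CNF formulas with at most $\sigma=\sigma_0(\log\sigma_0)^{O(1)}$ variables and clauses, with the following property (Dinur (2007)). Satisfiable formulas remain satisfiable. For the others, every assignment violates at least a fraction $\gamma_0$ of the new clauses.

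Under ETH, these two cases therefore cannot be distinguished in time $2^{O(\sigma^{2/3}\log^2\sigma)}$.

Fix a rational $\theta\in(0,1/3)$ and a formula produced by the reduction, with $\sigma$ large. Let $W=\lceil\sigma^{1/3}\rceil$, let $q$ be the least prime with $q\ge W^{2/\theta}$, and put

$$K=\lceil(2W+1)\gamma_0^{-1}\ln q\rceil.$$

Since $\ln q=O(\ln W)$, we may assume that $3K+1\le W^2$.

For a point $(x,y)\in\mathbb F_q^2$, call $x$ its row and $y$ its column. Place the variables at distinct points of a grid with $W$ rows and $W^2$ columns. Read the field element 0 as false and all others as true. A *table* is a polynomial $P(x,y)$ of degree less than $W$ in $x$ and less than $W^2$ in $y$. Each table defines an assignment, and by interpolation each assignment is defined by some table.

We describe a controlled random move on $\mathbb F_q^3$, called a *round*. The state $(x,y,u)$ represents a claim that a satisfying table has $P(x,y)=u$. Passing from one such claim to another is a familiar device in interactive proofs (see Babai, Fortnow and Lund (1991)). From $(x,y,u)$, the round proceeds as follows.

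1. Nature draws $K$ clauses independently and uniformly. Let $Y$ consist of $y$ and the columns of the variables in these clauses.
2. The decision maker may quit, in which case the round ends at a uniformly random state. Otherwise she names a polynomial $\varphi_c$ of degree less than $W$ for each $c\in Y$. She must have $\varphi_y(x)=u$. The $K$ clauses must also be satisfied when the variable in row $i$ and column $c$ is given the value $\varphi_c(i)$.
3. Nature draws a row $x'\in\mathbb F_q$ uniformly.
4. The decision maker names a polynomial $f$ of degree less than $W^2$ with $f(c)=\varphi_c(x')$ for all $c\in Y$. One exists because $|Y|\le W^2$.
5. Nature draws $y'\in\mathbb F_q$ uniformly, and the round ends at $(x',y',f(y'))$.

For a real vector $z$ indexed by $\mathbb F_q^3$, let $(\Phi z)(x,y,u)$ be the maximum expected value of $z$ at the end of the round.

**Lemma 4** *Suppose that a table $P$ satisfies the formula, and let $G\subset\mathbb F_q^3$ be its graph. If $z=1$ on $G$ and $z\le b$ elsewhere, with $0\le b\le1$, then $\Phi z=1$ on $G$ and $\Phi z\le b+2W^2/q$ elsewhere.*

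**Proof:** From $G$, the choices $\varphi_c=P(\cdot,c)$ and $f=P(x',\cdot)$ are legal and end in $G$.

From outside $G$, quitting reaches $G$ with probability $1/q$. Any other choice has $\varphi_y\ne P(\cdot,y)$. Except with probability at most $W/q$, it follows that $f(y)=\varphi_y(x')\ne P(x',y)$. In that case $f\ne P(x',\cdot)$, and the round ends in $G$ with probability at most $W^2/q$. ∎

The next proof uses a Johnson type count. It then interpolates from a few rows, as in the list decoding of product codes (Gopalan, Guruswami and Raghavendra (2011)).

**Lemma 5** *Suppose that every assignment violates at least a fraction $\gamma_0$ of the clauses. Then $\|\Phi z\|\le(1-\gamma)\|z\|$ for all $z$, where $\gamma=1/(64W^2)$.*

**Proof:** Since $\Phi$ commutes with adding constants and with positive scaling, assume that $\min z=0$ and $\max z=1$. If the mean of $z$ is at least $\gamma$, the option to quit gives $\gamma\le\Phi z\le1$, and we are done.

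Otherwise the set $Z=\{z>1/2\}$ has at most $2\gamma q^3$ points. Let $Z_x=\{(y,u):(x,y,u)\in Z\}$, and call row $x$ *light* if $|Z_x|<q^2/(8W^2)$. At most $q/4$ rows are not light. Call a polynomial of degree less than $W^2$ *popular* for $x$ if at least $q/2$ points of its graph lie in $Z_x$.

A light row has fewer than $\ell=\lceil q/(2W^2)\rceil\le q$ popular polynomials. Indeed, two distinct graphs share fewer than $W^2$ points, so $\ell$ popular polynomials would give

$$|Z_x|\ge\frac{\ell q}2-\frac{\ell(\ell-1)}2W^2\ge\frac{\ell q}4\ge\frac{q^2}{8W^2}.$$

A choice of $W$ distinct light rows, with a popular polynomial for each, interpolates to a unique table. Let $\mathcal P$ be the set of tables obtained in this way. It depends only on $z$, and $|\mathcal P|\le q^{2W}$. Each table satisfies all $K$ drawn clauses with probability at most $(1-\gamma_0)^K\le q^{-2W-1}$. So with probability at least $1/2$, no table in $\mathcal P$ does so. Fix such a draw, and any legal choice of the $\varphi_c$.

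Fewer than $W$ light rows admit a legal choice of $f$ that is popular. For if $W$ of them did, they would define a table $P\in\mathcal P$ whose column $P(\cdot,c)$ agrees with $\varphi_c$ at $W$ points, for each $c\in Y$. Then $P(\cdot,c)=\varphi_c$, and $P$ would satisfy the drawn clauses.

Hence, with probability at least $3/4-W/q\ge1/2$, no legal $f$ is popular for $x'$. The round then ends outside $Z$ with probability at least $1/2$. The expected value of $z$, given this draw of clauses, is therefore at most $7/8$. Quitting yields less than $\gamma$. Averaging over the draws gives $0\le\Phi z\le15/16\le1-\gamma$. ∎

A round has far more intermediate positions than states. Nonhomogeneity allows us to represent these positions by time.

**Lemma 6** *In time $2^{O(W^2\log^2q)}$ we can construct a block of $B$ undiscounted stages, with zero rewards and at most two actions per state, on a set of $n=2q^3+5$ states containing $\mathbb F_q^3$. If the input to the block's operator equals $z$ on $\mathbb F_q^3$, its output equals $\Phi z$ there. Every other output coordinate is a copy of a coordinate of $\Phi z$.*

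**Proof:** Each coordinate of $\Phi z$ is computed by a tree with at most five levels of maximizing and uniformly averaging nodes, whose leaves are coordinates of $z$. The numbers of children at successive levels are at most $\sigma^K$, $1+q^{W(3K+1)}$, $q^3$, $q^{W^2}$ and $q$. The trees thus have total size $2^{O(W^2\log^2q)}$ and can be listed within that time.

Add a twin for each point of $\mathbb F_q^3$, and one register state for each level. Viewed backward in time, one stage can perform any of the updates

$$w_i\leftarrow w_j,\qquad w_i\leftarrow\max\{w_i,w_j\},\qquad w_i\leftarrow(1-1/c)\,w_i+w_j/c$$

on the value vector $w$, while all other states stay where they are.

Evaluate each tree depth first, keeping the running maximum or running average of a node in the register of its level. Copy the value of each root into the corresponding twin. No original coordinate is changed during this process. One last operation copies every twin to its original and one twin to all five registers. Placing these operations in reverse order of time gives the block. ∎

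**Theorem 4** *Assume ETH, and fix $\theta>0$ and $C>0$. No valid deterministic stopping rule has both of the following properties.*

*(a) At horizon $N$, it takes time polynomial in the size of the data through stage $N$.*

*(b) On every process satisfying (1) with $\alpha=M=1$ and $\delta_N=1/4$ for all $N$, it stops by horizon $Cn^{1/3-\theta}H(n^{-C})$ whenever this number is finite.*

**Proof:** We may decrease $\theta$ so that it is rational and less than $1/3$. Let stages $1,2,\dots$ repeat the block of Lemma 6. At stage 0, let $\bar a$ earn $1/4$ and move uniformly into $\mathbb F_q^3$. For each point of $\mathbb F_q^3$, add an action that moves there and earns nothing. Then (1) holds with $M=1$, and $\delta_N=1/4$. Put

$$N_1=B\lfloor q/(4W^2)\rfloor.$$

Suppose that the formula is satisfiable. Let $L$ be the indicator of the set $G$ of Lemma 4. Applying that lemma once per block shows that $T_{1,N_1+1}L$ equals 1 on $G$ and is at most $1/2$ on the rest of $\mathbb F_q^3$. Hence

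$$V_{N_1}(\bar a,L)\le\tfrac14+\tfrac12+\tfrac1q<1,$$

while an action leading to $G$ has value 1. So $N_1$ is not a forecast horizon. By (1), neither is any smaller $N$, and a valid rule does not stop by $N_1$.

Suppose instead that the formula is unsatisfiable. Any $(\ell+1)B$ consecutive stages contain $\ell$ complete blocks, and all stages after stage 0 fix the zero vector. By Lemmas 5 and 6 and inequality (2), such a window has $e\le(1-\gamma)^\ell$. Therefore $H(n^{-C})=O(BW^2\ln q)$. Since $q^{3\theta}\ge W^6$, a rule with property (b) stops by

$$O\big(q^{1-3\theta}BW^2\ln q\big)=O\big(BqW^{-4}\ln q\big),$$

which is less than $N_1$ for large $\sigma$.

Running the rule for $N=1,\dots,N_1$ thus decides satisfiability. By (a) and Lemma 6, this takes time $2^{O(W^2\log^2q)}=2^{O(\sigma^{2/3}\log^2\sigma)}$, contradicting ETH. ∎

## 8. Conclusions and Further Work

When relative values are bounded, integer programming is not needed to exploit the rate at which a process actually forgets its salvage vector. Linear programs certify that forgetting whenever it occurs. Measured against the exact rule on the hardest decisions of a given margin, they lose a factor of order $\sqrt n\ln(M/\delta)$ in lookahead and a factor of order $\sqrt n$ in margin. The first factor is unavoidable for evaluation rules that make polynomially many evaluations. Under ETH, every deterministic polynomial time rule loses a power of $n$.

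Three questions remain. Under ETH, the best exponent for polynomial time rules lies between $1/3$ and $1/2$, and we have not determined it. We do not know whether the loss in margin can be made constant while the loss in lookahead stays polynomial in $n$. Finally, our constants are chosen for the worst case and the rule has not been tested numerically, so experiments are needed to see how close it comes to the exact rule on replacement and inventory problems.
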